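# On the Impossibility of Uniform Sparse Reconstruction by Nonlinear Selection Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thresholding and orthogonal matching pursuit rank the $D$ possible frequencies of an $M$-sparse trigonometric polynomial by their correlations with $N$ random samples. Rauhut showed that they cannot succeed on all such polynomials at once when $N$ is nearly linear in $M$. We show that nonlinear scores do no better. We allow any function, fixed in advance, of a frequency, its column of the Fourier matrix, the samples and the sampling points, provided that it reads real numbers to at most $\kappa\log_2 D$ binary places. Let $1/\kappa\le M\le D^\kappa$, where $\kappa>0$ depends on $\epsilon$ and the dimension. If $N\le(1-\epsilon)M^2\log D$, then with high probability such a score puts a wrong frequency first for some polynomial with coefficients $0$ and $1$. If $N\le(1-\epsilon)2R^2M^2\log D$ and $1\le R\le M$, then with high probability it misidentifies the support of some polynomial of dynamic range $R$. The ordinary correlation attains both constants.

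**Key Words:** random sampling, trigonometric polynomials, thresholding, orthogonal matching pursuit, nonlinear estimators, lower bounds.

**AMS Subject classification:** 94A20, 42A05, 60F05.

## 1 Introduction

A trigonometric polynomial with $M$ nonzero coefficients among $D$ possible ones can be reconstructed from far fewer than $D$ samples. Greedy methods search for its frequencies by giving each candidate a score, namely its correlation with the samples. Thresholding keeps the $M$ best candidates. Orthogonal matching pursuit (OMP) keeps the best one and repeats the search on the residual.

For a given polynomial of bounded dynamic range, $\mathcal O(M\log D)$ random samples make the scores reliable [6]. Rauhut [9] proved that a sampling set which serves all polynomials must be much larger. Thresholding then needs at least of the order of $M^2$ random samples, and OMP with $M$ steps at least of the order of $M^{3/2}$. He expected that the second exponent could be raised arbitrarily close to $2$.

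His counterexample aligns many small inner products, and so it relies on the linearity of the correlation. But the correlation is merely an empirical mean, and it has many substitutes. Medians of means and trimmed means have better deviation bounds for heavy-tailed data [8]. Variables are also screened by nonlinear measures of dependence [7], and irregular samples are often reweighted. Does the obstruction come from the correlation, or from scoring the frequencies one at a time?

We show that it comes from the latter, provided that $M$ is large and that $M$ and the inverse precision of the inputs are at most a small power of $D$. In this range no score improves on the correlation even by a constant factor. The thresholds are $M^2\log D$ for the first greedy selection and $2R^2M^2\log D$ for thresholding at dynamic range $R\le M$. We assume nothing about the continuity, symmetry or computational cost of the score. Some restriction on precision is necessary. For Walsh polynomials and scores that do not read the sampling points, we also prove a lower bound in exact arithmetic.

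Besides [9], the closest lower bounds known to us concern linear scores. These are Donoho's example for Gaussian matrices [4] and the nearly quadratic bound of Garg, Kleinberg and Peng [5] for linear decoders and arbitrary matrices. Decoders that examine one column at a time have been studied in group testing, for recovery with small average error; see [10]. Our results concern methods that cannot afford a wrong selection. With a constant multiple of $M$ steps, OMP does recover uniformly from nearly linearly many samples [11, 13].

The proof chooses a polynomial, depending on the sampling set, for which a wrong column looks statistically almost like a true one. It borrows the planting argument [1], the related idea of soft covering [12], and the exponential tilting used for conditional limit theorems [3]. The main difficulty is the dependence between Fourier columns, since in one dimension a single column can determine all the others.

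## 2 Notation and Previous Results

Write $\chi_k(x)=e^{2\pi ik\cdot x}$, and let $\mathbb T$ be the unit circle with normalized measure. As in [9], the points $X=(x_1,\dots,x_N)$ are independent and follow one of two models.

1. They are uniform on $[0,1)^d$, and the frequency set $\Gamma$ is a finite subset of $\mathbb Z^d$.
2. They are uniform on $\frac1m\mathbb Z_m^d$, and $\Gamma\subset\mathbb Z_m^d$. Frequencies are then added modulo $m$.

The set $\Gamma$ is otherwise arbitrary, $D=|\Gamma|$, and $dx$ denotes the law of one point. Logarithms are natural. Put $\phi_k=(\chi_k(x_j))_{j\le N}$. A polynomial $f=\sum_{k\in T}c_k\chi_k$ with support $T\subset\Gamma$ has samples $y=\sum_{k\in T}c_k\phi_k$. It is $M$-sparse if $|T|\le M$, and its dynamic range is $\max_T|c_k|/\min_T|c_k|$.

A *score* is a measurable real function $F(X,y,k,\phi)$, chosen before $X$ is drawn. It may depend on $\Gamma$ and on all parameters of the problem. The frequency $k$ receives the value $F_k=F(X,y,k,\phi_k)$. The usual choice is the *correlation* $|\langle y,\phi_k\rangle|/N$. We say that

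- $F$ *selects correctly* for $f$ if $\max_{k\in T}F_k>\max_{\ell\notin T}F_\ell$;
- $F$ *separates* $f$ if $\min_{k\in T}F_k>\max_{\ell\notin T}F_\ell$.

When $|T|=M$, the first property is needed by a pursuit that starts with the best-scoring frequency and makes only $M$ selections. The second is needed by thresholding. Ties count as failures. This loses nothing in our lower bounds, where only finitely many score values occur, so that a fixed order for breaking ties can be built into $F$.

The real inputs of a score are the coordinates of the $x_j$, the real and imaginary parts of the $y_j$, and the arguments in $[0,2\pi)$ of the entries of $\phi$. The score has *resolution* $\eta\in(0,1]$ if it depends on each real input $t$ only through $\lfloor t/\eta\rfloor$. Any score acquires this property when its inputs are rounded. We write $[X]$ for the rounded sampling set.

Our starting point is the following result.

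**Theorem 2.1** (Rauhut [9]). *Let $\Gamma=\{0,\dots,m-1\}^d$ and $M\le D/4$. If $\sigma>2$ and $N\le M^2/(4\sigma)-\frac72(M-1)$, then thresholding fails for some $M$-sparse polynomial with probability at least $1-4/M-(\sigma-1)^{-2}$. If $0<\tau<1$ and $N\le\frac\tau5M^{3/2}-\frac72(M-1)$, then OMP with $M$ steps fails for some $M$-sparse polynomial with probability at least $1-4/M-\tau^2$.*

To show that our bounds are sharp we use the restricted isometry property.

**Theorem 2.2** (Brugiapaglia, Dirksen, Jung and Rauhut [2]). *For $0<\tau<1$ there is $C_\tau$ such that the following holds in both models. If $M\ge2$ and $N\ge C_\tau M\log^2(M)\log D$, then with probability at least $1-2e^{-N/(C_\tau M)}$ every $M$-sparse polynomial satisfies*
$$\big|N^{-1}\|y\|_2^2-\|c\|_2^2\big|\le\tau\|c\|_2^2 .$$

## 3 Main Results

The first theorem concerns the first step of a greedy pursuit.

**Theorem 3.1.** *For $0<\epsilon<1$ and $d\ge1$ there is $\kappa>0$ such that the following holds in both models. Let $1/\kappa\le M\le D^\kappa$, let $F$ be a score of resolution $\eta\ge D^{-\kappa}$, and suppose that*
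$$N\le(1-\epsilon)M^2\log D .$$
*Then with probability at least $1-D^{-\kappa}$ there is a set $T\subset\Gamma$ of size $M$ such that $F$ does not select correctly for $\sum_{k\in T}\chi_k$.*

Thresholding needs more samples.

**Theorem 3.2.** *For $0<\epsilon<1$ and $d\ge1$ there is $\kappa>0$ such that the following holds in both models. Let $1/\kappa\le M\le D^\kappa$ and $1\le R\le M$, let $F$ be a score of resolution $\eta\ge D^{-\kappa}$, and suppose that*
$$N\le(1-\epsilon)\,2R^2M^2\log D .$$
*Then with probability at least $1-D^{-\kappa}$ there is an $M$-sparse polynomial, with $M-1$ coefficients equal to $1$ and one equal to $1/R$, which $F$ does not separate.*

Neither constant can be increased. This follows from a routine refinement of the coherence estimates in [6].

**Proposition 3.3.** *Let $0<\epsilon<1$, $M_0(\epsilon,d)\le M<D$ and $1\le R\le M$. In both models, each of the following holds with probability at least $1-1/D$.*

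*(a) If $N\ge(1+\epsilon)M^2\log D$, the correlation selects correctly for every nonzero $M$-sparse polynomial.*

*(b) If $N\ge(1+\epsilon)2R^2M^2\log D$, the correlation separates every nonzero $M$-sparse polynomial of dynamic range at most $R$.*

*For polynomials with $\max|c_k|=1$, both statements persist when the inputs are rounded to resolution $M^{-3}$.*

Applied to successive residuals, part (a) gives recovery by OMP in $M$ steps.

The condition on the resolution cannot be dropped. In model (2) with $\Gamma=\mathbb Z_m^d$, a score of resolution $\eta=D^{-1/d}$ knows $X$ exactly. It can compute a best $M$-sparse least squares fit to the rounded samples and return the modulus of the $k$-th coefficient. By Theorem 2.2, $\mathcal O(M\log^2(M)\log D)$ samples make the coefficient error at most $4\eta$. This score then separates every $M$-sparse polynomial whose nonzero coefficients exceed $8\eta$ in modulus.

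For Walsh polynomials there is an explicit bound without any rounding.

**Theorem 3.4.** *Consider model (2) with $\Gamma=\mathbb Z_2^d$ and $M<D$. Let $F(y,k,\phi)$ be any score that does not read $X$, and put*
$$\Delta=M\sqrt{N/D}+M^2e^{N/M^2}/D .$$
*The probability that $F$ separates all polynomials $\sum_{k\in T}\chi_k$ with $|T|=M$ is at most $C\Delta$. The probability that it selects correctly for all of them is at most $CM^4\Delta$. Here $C$ is an absolute constant.*

For $N\le\frac12M^2\log D$ and $D\to\infty$, these probabilities tend to zero if $D\ge M^5$ and $D\ge M^{13}$, respectively.

We have not optimized $\kappa$. Unlike Theorem 2.1, our lower bounds do not cover $D$ comparable to $M$.

## 4 Proofs

We prove Theorem 3.1 (*case A*) and Theorem 3.2 (*case B*) together. Constants $C$ depend at most on $\epsilon$ and $d$, and $\kappa$ is chosen last. Since $D^\kappa\ge M\ge1/\kappa$, both $M$ and $D$ are large, and $N\le D^{6\kappa}$.

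Call a quantity *negligible* if there is $\nu=\nu(\epsilon,d)>0$ such that its modulus is at most $D^{-\nu}$ for all sufficiently small $\kappa$, uniformly in the other data. It stays negligible if we take its square root or multiply it by a fixed power of $MN/\eta$. Put
$$\gamma=\epsilon^2/16,\qquad H=\lfloor D^{\gamma/(d+6)}\rfloor,\qquad \delta=H^{-1/20}.$$
Both $1/H$ and $\delta$ are negligible.

### 4.1 Equidistribution

Lipschitz constants on $\mathbb T^s$ refer to the sum of the coordinate distances. By Jackson's theorem, a $B$-Lipschitz function on $\mathbb T^s$, $s\le4$, is uniformly within $CB/H$ of a trigonometric polynomial of degree at most $H$ in each variable.

Call $(k_1,\dots,k_s)$ *free* if $\sum t_ik_i\ne0$ for all nonzero $t\in\mathbb Z^s$ with $\|t\|_\infty\le H$. For a free tuple with $s\le4$ and a $B$-Lipschitz function $g$, Jackson's theorem gives
$$\Big|\int g(\chi_{k_1}(x),\dots,\chi_{k_s}(x))\,dx-\int_{\mathbb T^s}g\Big|\le CB/H. \tag{4.1}$$
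In either model, an equation $tk=k'$ with $0<|t|\le H$ has at most $H^d$ solutions $k$. Hence all but $CH^{d+4}$ frequencies extend a given free tuple of length at most three to a free tuple.

Long tuples need not be free. The next lemma replaces (4.1) for them.

**Lemma 4.1.** *Let $k_1,\dots,k_s$ be independent random frequencies, none of which takes any value with probability more than $2D^{-\gamma}$. Let $g(x,w)$ be real, measurable, bounded by $B$, and $B$-Lipschitz in $w\in\mathbb T^s$. Then*
$$\mathbb E\Big|\int g(x,\chi_{k_1}(x),\dots,\chi_{k_s}(x))\,dx-\iint g(x,w)\,dw\,dx\Big|\le CB\sqrt{s/H}.$$

*Proof.* Put $g_0(x,w)=g(x,w)-\int g(x,w')\,dw'$. The second moment of the difference is
$$\iint\mathbb E\big[g_0(x,(\chi_{k_i}(x))_i)\,g_0(x',(\chi_{k_i}(x'))_i)\big]\,dx\,dx'.$$
Fix $x,x'$. The pairs $(\chi_{k_i}(x),\chi_{k_i}(x'))$ are independent, with laws $\mu_i$ on $\mathbb T^2$. Replace them one at a time by independent uniform pairs. After the last replacement the expectation is zero.

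The $i$-th replacement changes the expectation by $|\int h\,d\mu_i-\int h|$, where the supremum and the Lipschitz constant of $h$ are at most $4B^2$. By Jackson's theorem, Cauchy–Schwarz and Parseval's identity, this is at most
$$CB^2\Big(H^{-1}+\Big(\sum_{0<\|t\|_\infty\le H}|\hat\mu_i(t)|^2\Big)^{1/2}\Big).$$
If $k_i'$ is an independent copy of $k_i$, then for each such $t$,
$$\iint|\hat\mu_i(t)|^2dx\,dx'=\mathbb P\big(t_1(k_i-k_i')=t_2(k_i-k_i')=0\big)\le2H^dD^{-\gamma}\le2H^{-6}.$$
The second moment is therefore at most $CB^2s/H$. ∎

### 4.2 A model with independent phases

Put $n=M-1$. We need the following estimate for a planar random walk. Its proof is given in Section 5.

**Lemma 4.2.** *For large $n$, the sum of $n$ independent uniform points of $\mathbb T$ has a $C^1$ density $p$ on $\mathbb C=\mathbb R^2$, with $|\nabla p|\le C$ and $p(z)\le Ce^{-|z|^2/(2n)}$. For $|z|\le2n^{3/5}$ we have $p(z)>0$ and*
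$$\nabla\log p(z)=-2z/n+\mathcal O(n^{-6/5}).$$

Our counterexample will be $f=\rho\chi_{k_0}+\chi_{k_1}+\dots+\chi_{k_n}$, and $\ell$ will be the wrong frequency. The variables $w_i$ and $v$ in $\mathbb T$ stand for $\chi_{k_i}(x)$ and $\chi_\ell(x)$. We define $\rho$, one or two *anchor* frequencies, the set $J$ of remaining indices, and a function $a$ of the anchor phases as follows.

| Case | $\rho$ | Anchors | $J$ | $a$ |
|---|---|---|---|---|
| A | $1$ | $\ell$ | $\{0,\dots,n\}$ | $2v/n$ |
| B | $1/R$ | $\ell,k_0$ | $\{1,\dots,n\}$ | $\rho(v-w_0)/n$ |

In both cases $|a|\le2/n$. Let $\beta$ be the mean of $|a|^2/4$ over uniform anchor phases. It equals $1/n^2$ in case A and $\rho^2/(2n^2)$ in case B. Thus both theorems assume
$$N\beta\le(1-\epsilon)(M/n)^2\log D. \tag{4.2}$$

Define
$$I(a)=\int_{\mathbb T}e^{\operatorname{Re}(w\bar a)}dw,\qquad \psi(w,a)=\frac{e^{\operatorname{Re}(w\bar a)}}{I(a)},\qquad \lambda(v,w_0,\dots,w_n)=\prod_{i\in J}\psi(w_i,a).$$
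The function $I$ is radial, $1\le I(a)\le e^{|a|^2/4}$, and $I(a)=1+|a|^2/4+\mathcal O(|a|^4)$ near zero. The function $\lambda$ is a probability density on $\mathbb T^{n+2}$, with supremum and Lipschitz constant at most $C$.

Let $r(z,u,v)$ be the density of $(\rho w_0+w_1+\dots+w_n,\;w_0,\;v)$ under $\lambda$. Explicitly,
$$r(z,u,v)=\begin{cases}p(z-u)\,e^{2\operatorname{Re}(z\bar v)/n}\,I(2/n)^{-M}&\text{in case A},\\[2pt] p(z-\rho u)\,e^{\operatorname{Re}((z-\rho u)\bar a)}\,I(a)^{-n},\quad a=\rho(v-u)/n,&\text{in case B}.\end{cases} \tag{4.3}$$
This density vanishes for $|z|>M$, and its supremum and Lipschitz constant are at most $C$.

A *view* is a triple $(y,U,U^*)$, where $y\in\mathbb C^N$, and $U=(k,\phi)$ and $U^*=(\ell,\phi^*)$ lie in $\Gamma\times\mathbb T^N$. Let $\mathcal R$ be the law under which $k$ and $\ell$ are uniform, each $(y_j,\phi_j,\phi_j^*)$ has density $r$, and these $N+2$ objects are independent. Under this law the wrong column $U^*$ outranks the true ones reasonably often.

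**Lemma 4.3.** *For every measurable real function $S(y,U)$ there is a set $\mathcal B$ of views with*
$$\mathcal R(\mathcal B)\ge b:=D^{-C\kappa^{2/5}}$$
*and the following property. Put $\mathcal B_1=\mathcal B\cap\{S(y,U)>S(y,U^*)\}$. In case A, membership in $\mathcal B$ depends only on $(y,U^*)$, and $\mathcal R(\mathcal B_1)\le\mathcal R(\mathcal B)/(2M)$. In case B, $\mathcal B_1$ is empty.*

*Proof.* For $|z|\le n^{3/5}$ and $u\in\mathbb T$, Lemma 4.2 gives
$$p(z-\rho u)=p(z)\exp\Big(\frac{2\rho\operatorname{Re}(z\bar u)-\rho^2}{n}+\mathcal O(\rho n^{-6/5})\Big). \tag{4.4}$$
Put $\zeta=\rho^2n^{-12/5}$. The same lemma, the bound $\rho\ge1/M$ and the assumptions on $N$ give
$$\int_{|z|>n^{3/5}}\sup_up(z-\rho u)\,dz\le C\zeta,\qquad N\zeta\le C\kappa^{2/5}\log D. \tag{4.5}$$

*Case A.* By (4.3), $u$ and $v$ are independent given $z$, with conditional densities
$$\alpha(u|z)=\frac{p(z-u)}{\int p(z-u')\,du'},\qquad \alpha^*(v|z)=\psi(v,2z/n)\ge1/C .$$
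For $|z|\le n^{3/5}$, (4.4) shows that $\alpha/\alpha^*=1+\mathcal O(n^{-6/5})$. Hence
$$\int\alpha^2/\alpha^*=1+\int(\alpha/\alpha^*-1)^2\alpha^*\le1+C\zeta .$$
For the other $z$ we use $\int\alpha^2/\alpha^*\le C\sup_u\alpha(u|z)$. The marginal density of $z$ is at most $C\int p(z-u)\,du$. Together with (4.5), this gives
$$\mathbb E_z\int\alpha^2/\alpha^*\le1+C\zeta. \tag{4.6}$$

Let $G(y,s)=\mathcal R(S(y,U)>s\mid y)$, and define
$$\mathcal B=\{G(y,S(y,U^*))\le1/(2M)\}.$$
Conditional independence gives $\mathcal R(\mathcal B_1)\le\mathcal R(\mathcal B)/(2M)$. By the definition of a quantile, the event $G(y,S(y,U))\le1/(2M)$ has probability at least $1/(2M)$. Changing measure from $(y,U)$ to $(y,U^*)$ and using (4.6), we obtain
$$\frac1{2M}\le\mathbb E_{\mathcal R}\Big[1_{\mathcal B}\prod_j\frac{\alpha(\phi_j^*|y_j)}{\alpha^*(\phi_j^*|y_j)}\Big]\le\mathcal R(\mathcal B)^{1/2}(1+C\zeta)^{N/2}.$$
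Now (4.5) and $M\le D^\kappa$ give the required bound.

*Case B.* Let $\mathcal B=\{S(y,U^*)\ge S(y,U)\}$. For $|z|\le n^{3/5}$, (4.3) and (4.4) give
$$r(z,u,v)=\frac{p(z)}{I(a)^n}\exp\Big(\frac\rho n\operatorname{Re}\big(z(\bar u+\bar v)\big)-\frac{\rho^2}n\operatorname{Re}(u\bar v)+\mathcal O(\rho n^{-6/5})\Big).$$
Apart from the error term, this is symmetric in $u$ and $v$. Put $r^\sharp(z,u,v)=r(z,v,u)$. Using (4.5) for the remaining $z$, we find
$$\int\sqrt{rr^\sharp}=1-\tfrac12\int\big(\sqrt r-\sqrt{r^\sharp}\big)^2\ge1-C\zeta .$$
Let $\mathcal R^\sharp$ be $\mathcal R$ with $U$ and $U^*$ exchanged, so that $\mathcal R^\sharp(\mathcal B^c)\le\mathcal R(\mathcal B)$. Cauchy–Schwarz on $\mathcal B$ and on its complement gives
$$(1-C\zeta)^N\le\int\sqrt{d\mathcal R\,d\mathcal R^\sharp}\le\mathcal R(\mathcal B)^{1/2}+\mathcal R^\sharp(\mathcal B^c)^{1/2}\le2\mathcal R(\mathcal B)^{1/2}.$$
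Again (4.5) finishes the proof. ∎

### 4.3 The counterexample

We now imitate $\mathcal R$ with actual Fourier columns. Given the anchors, let $a(x)$ be the value of $a$ at their phases at $x$. Let $\Gamma'$ be the set of $k\in\Gamma$ that form a free tuple with the anchors, and put
$$\Lambda_k=\prod_{j=1}^N\psi(\chi_k(x_j),a(x_j)),\qquad Z=\frac1D\sum_{k\in\Gamma'}\Lambda_k .$$
The sharp constants come from the next lemma.

**Lemma 4.4.** *Fix free anchors. Outside a set of $X$ of negligible probability, $Z-1$ is negligible and $\max_{k\in\Gamma'}\Lambda_k\le D^{1-\gamma}$.*

*Proof.* Let $k\in\Gamma'$. By (4.1) and the independence of the points, $\mathbb E\Lambda_k=1+\mathcal O(N/H)$. If the anchors, $k$ and $k'$ form a free tuple, then also $\mathbb E\Lambda_k\Lambda_{k'}=1+\mathcal O(N/H)$.

Put $t=\epsilon/2$. We have
$$\int\psi(w,a)^{1+t}dw=\frac{I((1+t)a)}{I(a)^{1+t}}=1+t(1+t)\frac{|a|^2}4+\mathcal O(|a|^4).$$
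Since $(1-\epsilon)t(1+t)=t-4\gamma-\epsilon^3/4$, it follows from (4.1) and (4.2) that
$$\mathbb E\Lambda_k^{1+t}\le\exp\big(N\beta(t(1+t)+Cn^{-2})+CN/H\big)\le D^{t-4\gamma}.$$
With $\Theta=D^{1-\gamma}$ this gives $\mathbb E[\Lambda_k1_{\Lambda_k>\Theta}]\le D^{-3\gamma}$, and hence $\mathbb P(\max_{\Gamma'}\Lambda_k>\Theta)\le D^{-2\gamma}$.

Let $Z_0$ be obtained from $Z$ by deleting the terms with $\Lambda_k>\Theta$. Then $\mathbb EZ_0-1$ is negligible. For each $k\in\Gamma'$, at most $CH^{d+4}$ frequencies $k'$ fail to give a free tuple. Bounding their truncated weights by $\Theta$, we get
$$\mathbb EZ_0^2\le1+CN/H+CH^{d+4}\Theta/D\le1+CN/H.$$
Thus $\mathbb E(Z_0-1)^2$ is negligible. Chebyshev's inequality completes the proof. ∎

Given $X$, perform the following experiment.

1. Draw the anchors independently and uniformly from $\Gamma$.
2. Draw $k_i$, $i\in J$, independently from $\Gamma'$ with probabilities $\Lambda_k/(DZ)$. If the anchors are not free, draw them uniformly from $\Gamma$ instead.
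3. Let $y$ be the samples of $f=\rho\chi_{k_0}+\chi_{k_1}+\dots+\chi_{k_n}$.
4. Perturb the real and imaginary parts of the $y_j$, and the arguments of the entries of $\phi_\ell,\phi_{k_0},\dots,\phi_{k_n}$, by independent variables with density $\delta^{-1}(1-|t|/\delta)_+$. Mark the results by tildes.

The last step only serves to smooth the distributions. The outcome is the view
$$V=\big(\tilde y,\ (k_0,\tilde\phi_{k_0}),\ (\ell,\tilde\phi_\ell)\big).$$

**Lemma 4.5.** *(a) Let $\mathcal A$ be a measurable set of views, which may depend on $[X]$, and put $W_{\mathcal A}=\mathbb P(V\in\mathcal A\mid X)$. Then $\mathbb E|W_{\mathcal A}-\mathcal R(\mathcal A)|$ is negligible.*

*(b) Outside an event of negligible probability, $\ell,k_0,\dots,k_n$ are distinct and step 4 changes none of their scores.*

*Proof.* Run the experiment twice on the same $X$, independently given $X$. Let $V,V'$ be the views, $Z,Z'$ the normalizing factors, and $K$ the list of all $2(n+2)$ frequencies. Write $\chi_K(x)$ for the list of their phases at $x$, and put
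$$\lambda_K(x)=(\lambda\otimes\lambda)(\chi_K(x)),\qquad z_K=\int\lambda_K(x)\,dx .$$
We first show that the law of $([X],V,V')$ is at negligible total variation distance from
$$\operatorname{law}([X])\otimes\mathcal R\otimes\mathcal R. \tag{4.7}$$

*One sampling point.* A list of phases $\omega\in\mathbb T^{2(n+2)}$ determines two triples $(z,u,v)$. Let $q(\sigma|\omega)$, $\sigma\in(\mathbb C\times\mathbb T^2)^2$, be their density after the perturbation. Since $\sigma$ has eight real coordinates, the supremum of $q$ and its Lipschitz constant in $\omega$ are at most $C\delta^{-9}$. It vanishes for $\sigma$ outside a fixed set of measure $CM^4$.

There are at most $(2/\eta)^d$ rounding cells $Q$ for one sampling point. Writing $|Q|=\int_Qdx$, put
$$r_K(Q,\sigma)=\int_Q\lambda_K(x)\,q(\sigma|\chi_K(x))\,dx,\qquad r_0(Q,\sigma)=|Q|\,(r\otimes r)(\sigma).$$

Let $\Omega_0$ be the event that in both runs the anchors are free and the conclusions of Lemma 4.4 hold. Its complement has negligible probability. Condition on $X$ and the anchors, within $\Omega_0$. The remaining frequencies are then independent, with point masses at most $2D^{-\gamma}$. By Lemma 4.1, we may replace their phases in the integral defining $r_K(Q,\sigma)$ by independent uniform phases, at an expected cost of $C\delta^{-9}\sqrt{M/H}$.

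The resulting integral depends only on the anchors. Unconditionally, these are independent and uniform. A second application of Lemma 4.1 therefore replaces their phases as well, at no greater cost. What remains is $r_0$ smoothed by the perturbation. Its $L^1$ distance from $r_0$ is at most $CM^2\delta$, because $r$ is $C$-Lipschitz and vanishes for $|z|>M$. Summing over $Q$ and integrating over $\sigma$ gives
$$\mathbb E\big[1_{\Omega_0}\|r_K-r_0\|_1\big]\le C\eta^{-d}M^4\delta^{-9}\sqrt{M/H}+CM^2\delta ,$$
which is negligible. Hence there is an event $\Omega\subset\Omega_0$, with complement of negligible probability, on which $\|r_K-r_0\|_1$ is negligible. On $\Omega$ the difference $z_K-1$ is negligible too, since $z_K$ is the total mass of $r_K$.

*Reversing the order of the choices.* Let $\mathbb Q$ be the law of $(X,K)$ under which $K$ is drawn uniformly, and the points are then drawn independently with density $\lambda_K/z_K$. On $\Omega$, the densities of the actual law $\mathbb P$ and of $\mathbb Q$, relative to the uniform law, are respectively
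$$(ZZ')^{-|J|}\prod_j\lambda_K(x_j)\qquad\text{and}\qquad z_K^{-N}\prod_j\lambda_K(x_j).$$
Their ratio differs negligibly from $1$, and $\mathbb P(\Omega^c)$ is negligible. So the total variation distance $\int(d\mathbb P-d\mathbb Q)_+$ is negligible.

Under $\mathbb Q$ and given $K$, the $N$ pairs formed by a cell and its perturbed triples are independent with density $r_K/z_K$. Their joint law is within $N\|r_K/z_K-r_0\|_1$ of $r_0^{\otimes N}$. This is negligible outside a set of lists $K$ of negligible $\mathbb P$-probability, and hence of negligible $\mathbb Q$-probability. Since $K$ is uniform under $\mathbb Q$, the claim about (4.7) follows.

*Conclusion.* We have $\mathbb EW_{\mathcal A}^2=\mathbb P(V\in\mathcal A,\,V'\in\mathcal A)$. By the claim, both this number and $\mathbb E[W_{\mathcal A}\mathcal R(\mathcal A)]$ differ negligibly from $\mathbb E[\mathcal R(\mathcal A)^2]$. Thus $\mathbb E(W_{\mathcal A}-\mathcal R(\mathcal A))^2$ is negligible, which proves (a).

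Under $\mathbb Q$, two frequencies coincide with probability at most $CM^2/D$. Under $\mathcal R$, the probability that some real coordinate of the view lies within $\delta$ of a jump of the rounding map is at most $CNM^2\delta/\eta$. So, with negligible exceptional probability, step 4 changes no rounded entry of $y$, $\phi_\ell$ or $\phi_{k_0}$.

For the other columns, note that under $\mathbb Q$ and given $K$ with $z_K\ge1/2$, each point has density at most $C$. Outside an event of negligible probability, each single frequency $k_i$ is free. Apply (4.1) to a $C/\delta$-Lipschitz majorant of the $\delta$-neighbourhood of the jumps. It shows that a given entry of $\phi_{k_i}$ lies in this neighbourhood with probability at most $C\delta/\eta+C/(\delta H)$. A union bound proves (b). ∎

**Proof of Theorems 3.1 and 3.2.** For each value of $[X]$, apply Lemma 4.3 to $S(y,(k,\phi))=F(X,y,k,\phi)$. Let $\mathcal E$ be the set of $X$ for which $F$ succeeds on all polynomials described in the theorem. Let $e(X)$ be the conditional probability, given $X$, of the exceptional event in Lemma 4.5(b).

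Let $X\in\mathcal E$, and suppose that the exceptional event does not occur. In case B, $k_0$ has a higher score than $\ell$, so $V\notin\mathcal B$. In case A, at least one of $k_0,\dots,k_n$ has a higher score than $\ell$. These $M$ frequencies are exchangeable, and membership in $\mathcal B$ does not depend on their order. In both cases, therefore,
$$W_{\mathcal B}\le MW_{\mathcal B_1}+e(X)\qquad(X\in\mathcal E).$$
On the other hand, $\mathcal R(\mathcal B)-M\mathcal R(\mathcal B_1)\ge b/2$. It follows that
$$\frac b2\,\mathbb P(\mathcal E)\le\mathbb E|W_{\mathcal B}-\mathcal R(\mathcal B)|+M\,\mathbb E|W_{\mathcal B_1}-\mathcal R(\mathcal B_1)|+\mathbb Ee(X).$$
By Lemma 4.5, the right side is at most $D^{-\nu}$, with $\nu>0$ independent of $\kappa$. Hence $\mathbb P(\mathcal E)\le2D^{-\nu+C\kappa^{2/5}}$, which is at most $D^{-\kappa}$ when $\kappa$ is small. ∎

### 4.4 The remaining statements

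**Proof of Proposition 3.3.** Put $g_{kh}=\langle\phi_h,\phi_k\rangle/N$, $\mu=\sqrt{(\log D)/N}\le1/M$ and $\tau=\epsilon/20$. By Hoeffding's inequality, $|g_{kh}|\le4\mu$ for all $k\ne h$, except with probability $4D^{-2}$.

We claim that, except with probability $CD^{-2}$, the following holds for every $A\subset\Gamma$ of size $q\in\{1,2\}$. All but $C$ frequencies $h\notin A$ satisfy
$$\sum_{k\in A}|g_{kh}|\le(1+\tau)\sqrt q\,\mu. \tag{4.8}$$

Let $s=\lceil8/\tau\rceil$. Discard the at most $3\cdot2^d$ frequencies with $2h\in A+A$. From sufficiently many remaining violations of (4.8), we can greedily choose $s$ for which the $2qs$ frequencies $\pm(h-k)$ are distinct. For unimodular $\omega_{kh}$, the function $Y=\operatorname{Re}\sum_{k,h}\omega_{kh}\chi_{h-k}$ then has mean zero, variance $qs/2$ and modulus at most $qs$. For some choice of the $\omega_{kh}$ among the roots of unity of a fixed order $C$, its empirical mean exceeds $(1+\tau/2)s\sqrt q\,\mu$. For large $M$, Bernstein's inequality bounds the probability of each such event by $D^{-(1+\tau/2)s}\le D^{-s-4}$. There are at most $CD^{s+2}$ events, which proves the claim.

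For (a), Theorem 2.2 gives
$$\max_{k\in T}|\langle y,\phi_k\rangle|/N\ge(1-\tau)\|c\|_2/\sqrt M .$$
For $\ell\notin T$, Cauchy–Schwarz and (4.8) give
$$|\langle y,\phi_\ell\rangle|/N\le(1+2\tau)\sqrt M\mu\|c\|_2 .$$
Since $\sqrt{1+\epsilon}\ge1+8\tau$, the gap is at least $\tau\|c\|_2/\sqrt M$.

For (b), normalize $\max|c_k|=1$. The correlation at $k\in T$ exceeds that at $\ell\notin T$ by at least
$$\frac1R-|g_{\ell k}|-\sum_{h\in T\setminus\{k\}}(|g_{kh}|+|g_{\ell h}|)\ge\frac1R-(1+3\tau)\sqrt2M\mu\ge\frac\tau R .$$

The exceptional probabilities sum to at most $1/D$ for large $M$. If $\max|c_k|=1$, rounding to resolution $M^{-3}$ changes each correlation by at most $3M^{-2}$, which is less than half of either gap. ∎

**Proof of Theorem 3.4.** Here constants are absolute, and we may assume $\Delta\le1$. Draw $\ell,k_1,\dots,k_M$ independently and uniformly, and put
$$f=\sum_{i=1}^M\chi_{k_i},\qquad \lambda(x)=1+f(x)\chi_\ell(x)/M\in[0,2].$$
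With $V=(y,(k_1,\phi_{k_1}),(\ell,\phi_\ell))$, define
$$W_{\mathcal A}=\mathbb E\Big[1_{\{\ell,k_1,\dots,k_M\text{ distinct}\}}\,1_{\{V\in\mathcal A\}}\prod_j\lambda(x_j)\Bigm|X\Big].$$

Let $P$ be the law of $(w_1+\dots+w_M,w_1,v)$ for independent uniform signs $w_i,v$, and let $p$ be its first marginal. Then
$$r(z,u,v):=(1+zv/M)P(z,u,v)=p(z)\,\frac{1+zu/M}2\,\frac{1+zv/M}2 .$$
Define $\mathcal R$ from $r$ as before. Given $y$, the two labelled columns are now independent and identically distributed. We claim that for every $\mathcal A$,
$$\mathbb E(W_{\mathcal A}-\mathcal R(\mathcal A))^2\le C\Delta. \tag{4.9}$$

Take a second, independent list of frequencies, marked by primes, and let $K$ be the joint list. Let $P_K$ be the law of $(f,\chi_{k_1},\chi_\ell,f',\chi_{k_1'},\chi_{\ell'})(x)$ for uniform $x$. As $K$ varies, the values at distinct nonzero points $x$ are pairwise independent with law $P\otimes P$. There are at most $16(M+1)^2$ possible values. Using $(\sqrt s-\sqrt t)^2\le(s-t)^2/t$, and noting that $x=0$ has mass $1/D$, we obtain
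$$\mathbb E\sum\big(\sqrt{P_K}-\sqrt{P\otimes P}\big)^2\le CM^2/D .$$
Let $r_K$ be $P_K$ weighted by $\lambda\lambda'\le4$. The same bound then holds for $r_K$ and $r\otimes r$.

If each list has distinct entries, $r_K$ has total mass $1+s/M^2$, where $s$ counts the coincidences $k_i+\ell=k_j'+\ell'$. Squared Hellinger distance is subadditive for products of probability measures. The lists with $s=0$ therefore contribute at most $\mathcal R(\mathcal A)^2+CM\sqrt{N/D}$ to $\mathbb EW_{\mathcal A}^2$. The others contribute at most
$$\sum_{s\ge1}\binom Ms(M/D)^se^{Ns/M^2}\le2M^2e^{N/M^2}/D .$$
The Hellinger estimate for a single list, whose entries are distinct except with probability $CM^2/D$, gives $\mathbb EW_{\mathcal A}\ge\mathcal R(\mathcal A)-C\Delta$. This proves (4.9).

For separation, take $\mathcal B$ as in case B of Lemma 4.3. By symmetry $\mathcal R(\mathcal B)\ge1/2$, whereas uniform success forces $W_{\mathcal B}=0$.

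For selection, take $\mathcal B$ and $\mathcal B_1$ as in case A. Now $\mathcal R(\mathcal B)\ge1/(2M)$, so $\mathcal R(\mathcal B)-M\mathcal R(\mathcal B_1)\ge1/(4M)$. Uniform success forces $W_{\mathcal B}\le MW_{\mathcal B_1}$.

Chebyshev's inequality and (4.9) give the two stated bounds. ∎

## 5 Proof of Lemma 4.2

Identify $\mathbb C$ with $\mathbb R^2$. For $|\theta|\le1$, let $w\in\mathbb T$ have density $\psi(\cdot,\theta)$. Its mean is
$$\mu(\theta)=\nabla\log I(\theta)=\theta/2+\mathcal O(|\theta|^3).$$
Put $h_\theta(\xi)=\mathbb Ee^{i\xi\cdot(w-\mu(\theta))}$. There is an absolute constant $c_0>0$ such that
$$|h_\theta(\xi)|\le(1+c_0|\xi|^2)^{-1/4}. \tag{5.1}$$
Near zero this follows from Taylor's formula, because the covariance of $w$ is uniformly nondegenerate. For large $|\xi|$ it follows from van der Corput's bound $|h_\theta(\xi)|\le C|\xi|^{-1/2}$. On the remaining annulus it follows by compactness, since $\xi\cdot w$ has no atoms and hence $|h_\theta(\xi)|<1$.

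By (5.1) and Fourier inversion, for large $n$ the sum of $n$ independent copies of $w$ has a $C^1$ density $p_\theta$ with $p_\theta+|\nabla p_\theta|\le C$. Moreover $p=p_0$, and
$$p(z)=I(\theta)^ne^{-\theta\cdot z}p_\theta(z). \tag{5.2}$$
For $|z|\le n$, the choice $\theta=z/n$ gives $p(z)\le Ce^{-3|z|^2/(4n)}$. For $|z|>n$ we have $p(z)=0$.

Now let $|z|\le2n^{3/5}$. By the inverse function theorem we can choose $\theta$ with $n\mu(\theta)=z$, and then
$$\theta=2z/n+\mathcal O(n^{-6/5})=\mathcal O(n^{-2/5}).$$
With this $\theta$ held fixed, Fourier inversion at the mean gives
$$p_\theta(z)=\frac1{4\pi^2}\int h_\theta^n\,d\xi,\qquad \nabla p_\theta(z)=\frac1{4\pi^2}\int\xi\,\operatorname{Im}(h_\theta^n)\,d\xi .$$
For $n\ge16$, (5.1) implies
$$|h_\theta(\xi/\sqrt n)|^n\le(1+c_0|\xi|^2/16)^{-4}. \tag{5.3}$$
Also $h_\theta(\xi/\sqrt n)^n\to e^{-|\xi|^2/4}$ as $n\to\infty$, uniformly over the present values of $\theta$. Dominated convergence gives $np_\theta(z)\to1/\pi$ uniformly. In particular, $p_\theta(z)\ge1/(4n)$ for large $n$.

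To bound the gradient, write
$$\operatorname{Im}h_\theta(\xi)=\int_{\mathbb T}\big[\sin(\xi\cdot(w-\mu(\theta)))-\xi\cdot(w-\mu(\theta))\big]\psi(w,\theta)\,dw .$$
This vanishes at $\theta=0$ by symmetry. Its derivative in $\theta$ is $\mathcal O(|\xi|^3)$, because $|\sin t-t|\le|t|^3$ and $|\cos t-1|\le t^2$. Hence $|\operatorname{Im}h_\theta(\xi)|\le C|\theta||\xi|^3$.

Using $|\operatorname{Im}(h^n)|\le n|h|^{n-1}|\operatorname{Im}h|$ and (5.3) with $n-1$ in place of $n$, we obtain
$$|\nabla p_\theta(z)|\le Cn|\theta|\int|\xi|^4|h_\theta(\xi)|^{n-1}d\xi\le C|\theta|n^{-2}.$$
Finally, (5.2) shows that $p(z)>0$ and
$$\nabla\log p(z)=-\theta+\frac{\nabla p_\theta(z)}{p_\theta(z)}=-\frac{2z}n+\mathcal O(n^{-6/5}).\qquad∎$$

## References

[1] D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. In *Proc. 49th IEEE Symposium on Foundations of Computer Science*, 793–802, 2008.

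[2] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.*, 53:231–269, 2021.

[3] P. Diaconis and D. A. Freedman. Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *J. Theoret. Probab.*, 1:381–410, 1988.

[4] D. L. Donoho. For most large underdetermined systems of linear equations the minimal $\ell_1$-norm solution is also the sparsest solution. *Comm. Pure Appl. Math.*, 59(6):797–829, 2006.

[5] N. Garg, J. Kleinberg, and K. Peng. How many features can a language model store under the linear representation hypothesis? Preprint, 2026.

[6] S. Kunis and H. Rauhut. Random sampling of sparse trigonometric polynomials, II. Orthogonal matching pursuit versus basis pursuit. *Found. Comput. Math.*, 8(6):737–763, 2008.

[7] R. Li, W. Zhong, and L. Zhu. Feature screening via distance correlation learning. *J. Amer. Statist. Assoc.*, 107:1129–1139, 2012.

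[8] G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*, 19:1145–1190, 2019.

[9] H. Rauhut. On the impossibility of uniform sparse reconstruction using greedy methods. *Sampl. Theory Signal Image Process.*, 7(2):197–215, 2008.

[10] J. Scarlett and V. Cevher. Near-optimal noisy group testing via separate decoding of items. *IEEE J. Sel. Topics Signal Process.*, 12(5):902–915, 2018.

[11] J. Wang and B. Shim. Exact recovery of sparse signals using orthogonal matching pursuit: how many iterations do we need? *IEEE Trans. Signal Process.*, 64(16):4194–4202, 2016.

[12] A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21(2):163–179, 1975.

[13] T. Zhang. Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory*, 57(9):6215–6221, 2011.
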